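# Iterating Can Hurt: Limits of Iterative Randomized Rounding for Separable Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer et al. obtain a $(1-\frac1e)$-approximation for *separable assignment problems* (SAP) by solving a configuration LP once and sampling a configuration for every bin. Doron-Arad, Kulik and Shachnai proposed to fill a few bins at a time, re-solving the LP for the remaining items and bins after each batch. They showed that this is asymptotically optimal for identical cardinality constrained knapsacks, and named the *generalized assignment problem* (GAP) as another candidate for improvement.

We show that when the bins differ, iterating can be strictly worse than sampling once. With random batches of $\varepsilon m$ out of $m$ bins and $(1-\varepsilon)$-approximate LP solutions, the worst-case ratio on both GAP and SAP tends to exactly $\frac12$ as $\varepsilon\to0$. With optimal LP solutions, no adaptive choice of the batches improves this limit, already for GAP.

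These two bounds use the fact that a packed item is never reassigned. Our third result holds with or without reassignment. For all large $m$ and any number $T\ge2$ of equal batches, we construct a SAP instance with unit values on which every execution that uses optimal LP solutions obtains less than $0.63<1-\frac1e$ of the optimum.

## 1 Introduction

In a separable assignment problem, every bin has its own family of feasible item sets, called *configurations*. Item $i$ is worth $v_{ij}$ in bin $j$, and the goal is an assignment of maximum value. In GAP, the configurations of each bin are defined by a knapsack constraint.

Fleischer et al. [7] solve the configuration LP and sample one configuration per bin, independently. Given an optimal LP solution, the expected value is at least $1-\frac1e$ times the optimum. We call this *one-shot rounding*.

Doron-Arad, Kulik and Shachnai [4] suggested *iterative randomized rounding* as a general way to do better. It samples configurations for a small batch of bins, removes these bins and their items, and solves the LP again. They analyzed it for Uniform Cardinality Constrained Multiple Knapsack (CMK), where it raises the ratio from $1-\frac1e$ to $1-\varepsilon$ once there are sufficiently many bins. They also pointed to GAP as a problem on which it may improve on [7].

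Re-solving removes the only evident waste of one-shot rounding, namely the sampling of one item by several bins. One would therefore expect a positive answer to the following question.

> *Does iterative randomized rounding at least retain the guarantee of one-shot rounding?*

We show that it does not.

### 1.1 Related Work

Iterative randomized rounding of configuration LPs was introduced by Kulik, Mnich and Shachnai [10] for vector bin packing, and adapted to maximization in [4]. Repeatedly fixing a configuration and re-solving is known in integer programming as *diving*; see [12]. We are not aware of an earlier worst-case analysis of the algorithm of [4] for non-identical bins.

For GAP, ratio $\frac12$ follows from the rounding of Shmoys and Tardos [13], as observed by Chekuri and Khanna [2]. Feige and Vondrák [6] showed that $1-\frac1e$ can be exceeded.

Two earlier negative results are closest to ours.

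- Cooper [3] gave a revenue management example in which re-solving an LP lowers the expected revenue. There the randomness comes from the demand, whereas our algorithm is offline and knows the entire input.
- Buchbinder, Feldman, Filmus and Garg [1] studied random-order greedy for monotone submodular maximization under a partition matroid. Improving on [9], they proved a ratio of at least $0.5096$. They also gave instances with ratios $\frac7{12}$ and $\frac{19}{33}$.

Unit-value SAP is coverage maximization under a partition matroid, but a bad instance for greedy need not mislead the LP. On the $\frac7{12}$ instance of [1], for example, the LP optimum is unique and integral.

### 1.2 Our Results

In [4] the algorithm is described informally for SAP and formally for identical bins. For general bins one must also say which bins form the next batch; we call this the *selection rule* (see Algorithm 1). We first determine the limiting ratio for uniformly random batches, with the batch size and LP accuracy of [4].

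**Theorem 1.1.** *Let $T\ge2$, let $\varepsilon=1/T$, and let $m$ be a multiple of $T$. Run Algorithm 1 with uniformly random batches of $\varepsilon m$ bins and $(1-\varepsilon)$-approximate LP solutions.*

1. *On every SAP instance with $m$ bins, the expected value is at least $\frac{1-\varepsilon}{2}\mathrm{OPT}$. With optimal LP solutions it is at least $\frac12\mathrm{OPT}$.*
2. *If $m$ is even, there is a GAP instance with $m$ bins and $O(m\varepsilon^{-1/4})$ items on which the expected value is at most $\left(\frac12+O(\varepsilon^{1/4})\right)\mathrm{OPT}$, whichever approximate solutions are used.*

A well-chosen order of the bins would avoid the loss on that instance. The next theorem shows that this is impossible in general, even with unlimited computation.

**Theorem 1.2.** *For every $m\ge2$ there is a GAP instance with $m$ bins and the following property. If Algorithm 1 uses optimal LP solutions and batches of at most $q$ bins, then under every selection rule its expected value is at most*
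$$\left(\frac12+\frac qm\ln\Big(1+\frac mq\Big)+\frac1m\right)\mathrm{OPT}.$$
*On the same instance, one-shot rounding of any optimal LP solution obtains at least $\frac m{m+1}\mathrm{OPT}$.*

In both instances, items are lost to bins in which they are worth very little. The obvious remedy is to let later bins take them back. This has no effect when all values are equal, and we show that the algorithm falls below $1-\frac1e\approx0.6321$ even then.

**Theorem 1.3.** *There is an $m_0$ such that for every $m\ge m_0$ and every divisor $T\ge2$ of $m$, there is a SAP instance with $m$ bins and unit values with the following property. If Algorithm 1 uses optimal LP solutions and batches of exactly $m/T$ bins, then every execution returns value less than $0.63\cdot\mathrm{OPT}$. This also holds with reassignment.*

"Every execution" covers all choices of the optimal solutions, of the batches, and of the configurations from the support of the current solution. With $T=m$, the theorem thus applies to every diving heuristic that fixes one configuration at a time from the support of an optimal solution, even with backtracking.

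The instances of Theorems 1.2 and 1.3 have at least exponentially many items in $m$. Both theorems concern optimal LP solutions. These are legitimate $(1-\varepsilon)$-approximate solutions, so the theorems bound the guarantee of the algorithm as specified in [4]. They do not rule out a solver that deliberately returns particular suboptimal solutions.

### 1.3 Technical Overview

**Correlated losses.** Take $K$ items of size one. A small bin holds one of them and values it at $1$. A large bin holds all of them and values each at $K^{-2}$. Alternatively, the large bin can hold a single extra item of even smaller value.

The LP gives the small bin a $\frac1K$ share of each item. To leave room for the extra item, it lets the large bin take *all* $K$ items with probability $1-\frac1K$. If the large bin is filled first, the small bin is thus very likely to find nothing. This cannot happen for identical bins, where a bin that removes valuable items also collects their value.

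**Defeating every selection rule.** For Theorem 1.2, every bin plays both roles. It takes one of its own valuable items, and fills its remaining capacity with all the valuable items of another bin. Subset-sum conditions force the LP to use whole sets. Further items of tiny value force it to choose the victim uniformly. Each bin that is filled therefore ruins about one other bin.

**Unit values.** With unit values, every item removed is an item gained. To fall below $1-\frac1e$, the LP must be made to prefer the items that the *still open* bins need. We give every item a random *home* bin, which has a larger claim on it than the other bins. After an initial phase, the LP switches to configurations consisting only of items whose home is open.

The instance cannot know which bins will be open, so it contains such configurations for every possible history. The main difficulty is that a configuration built for a wrong history contains items that are being depleted more slowly. We exclude from each configuration the items packed in its own history. A wrong history then excludes the wrong items, and we show that this loss always outweighs the gain.

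**Technical Contribution.** The main new ingredient is this history-indexed construction, in which the LP optimum can be identified exactly in every round. Its independent labels are in the spirit of Feige's partition systems [5]. The proof of Theorem 1.1(1) is a standard survival argument for random orders, of the kind used in [8] and in the basic analysis of [1].

We do not claim that $0.63$ is tight. We also leave open whether the variant with reassignment attains $1-\frac1e$ on GAP.

### 1.4 Organization

Section 2 fixes notation and Section 3 states the algorithm. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.3, respectively.

## 2 Preliminaries

A SAP instance consists of a finite set $I$ of items, bins $[m]=\{1,\dots,m\}$, a downward-closed family $\mathcal C_j\subseteq2^I$ for each bin, and values $v_{ij}\ge0$. A solution is a tuple $(C_1,\dots,C_m)$ with $C_j\in\mathcal C_j$. Each item in $\bigcup_jC_j$ contributes $\max\{v_{ij}: i\in C_j\}$ to its value. The optimal value is $\mathrm{OPT}$. The instance has *unit values* if $v_{ij}=1$ for all $i,j$.

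In GAP, bin $j$ has a capacity, item $i$ has a size in bin $j$, and $\mathcal C_j$ consists of the sets that fit. In our constructions, an item that is given no size in a bin is too large for that bin.

For $S\subseteq I$ and $B\subseteq[m]$, the configuration LP has a variable $x_{j,C}\ge0$ for each $j\in B$ and each $C\in\mathcal C_j$ with $C\subseteq S$. Writing $y_{ij}=\sum_{C\ni i}x_{j,C}$, it is
$$\mathrm{LP}(S,B):\qquad \max\sum_{i\in S}\sum_{j\in B}v_{ij}y_{ij}\quad\text{s.t.}\quad \sum_Cx_{j,C}=1\ \ (j\in B),\qquad \sum_{j\in B}y_{ij}\le1\ \ (i\in S).$$
We call $\sum_jy_{ij}$ the *coverage* of $i$. A configuration $C\subseteq S$ is *best for $j$* if it maximizes $\sum_{i\in C}v_{ij}$ among the configurations of $j$ contained in $S$.

**Observation 2.1.** *If some feasible solution of $\mathrm{LP}(S,B)$ uses only best configurations, then the optimal solutions are exactly the feasible solutions that use only best configurations.*

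Indeed, the sum of the best values of the bins is an upper bound on the LP, and only such solutions attain it.

## 3 The Algorithm

> **Algorithm 1: Iterative Randomized Rounding**
>
> Initialize $S\leftarrow I$ and $B\leftarrow[m]$. While $B\ne\emptyset$:
>
> 1. Compute an optimal or approximate solution $x$ of $\mathrm{LP}(S,B)$.
> 2. Select a non-empty batch $Q\subseteq B$.
> 3. Independently for each $j\in Q$, sample $R_j$ with $\Pr(R_j=C)=x_{j,C}$.
> 4. Set $S\leftarrow S\setminus\bigcup_{j\in Q}R_j$ and $B\leftarrow B\setminus Q$.
>
> Return $(R_1,\dots,R_m)$.

Items in $S$ are *remaining*, bins in $B$ are *open*, and the other bins are *closed*. We denote the value of the output by $V$. The selection rule in Step 2 may be randomized, and may depend on the instance, the history and $x$.

Taking $Q=[m]$ gives one-shot rounding. For identical bins, giving all open bins the same distribution yields Algorithm 1 of [4].

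In the variant *with reassignment*, packed items stay in the LP. Item $i$ then has value $\max\{v_{ij}-c_i,0\}$ in bin $j$, where $c_i$ is its current contribution. With unit values, packed items are worth zero. Deleting them from the configurations of an optimal solution gives an optimal solution of $\mathrm{LP}(S,B)$. It therefore suffices to prove Theorem 1.3 for Algorithm 1.

Non-identical bins are necessary in Theorem 1.3 when $T=m$. Suppose that the bins are identical, $r$ of them are open, and value $V'$ has been collected. The best $r$ bins of an optimal solution show that the LP has value at least $\frac rm(\mathrm{OPT}-V')$. Filling a random open bin gains at least $\frac1m(\mathrm{OPT}-V')$ in expectation, which gives ratio $1-\frac1e$.

## 4 Random Batches

Throughout this section $q=\varepsilon m$, and $r$ is the number of open bins at the start of a round.

### 4.1 The Proof of Theorem 1.1(1)

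Fix an optimal solution with disjoint configurations $O_1,\dots,O_m$, and let $i\in O_j$. Consider a round with $r>q$ in which $j$ is open and $i$ remains. Bin $j$ stays open with probability $1-\frac qr$. Given this, every other open bin is selected with probability $\frac q{r-1}$. Since $i$ has coverage at most one, it is then packed with probability at most $\frac q{r-1}$.

Thus both survive the round with probability at least $\frac{(r-q)(r-q-1)}{r(r-1)}$. These factors telescope, so the LP with $r$ open bins has expected optimum at least
$$\frac{r(r-1)}{m(m-1)}\,\mathrm{OPT}.\tag{1}$$

Now fix a round with $r\ge2$ and its LP solution. Let $\chi_{ij}$ indicate that $j\in Q$ and $i\in R_j$. Item $i$ contributes at least
$$\sum_j v_{ij}\chi_{ij}-\sum_{j<j'}\frac{v_{ij}+v_{ij'}}2\chi_{ij}\chi_{ij'}.$$
We have $\mathbb E[\chi_{ij}]=\frac qry_{ij}$ and $\mathbb E[\chi_{ij}\chi_{ij'}]=\frac{q(q-1)}{r(r-1)}y_{ij}y_{ij'}$. As $\sum_{j'}y_{ij'}\le1$, the expected gain of the round is at least the value of $x$ multiplied by
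$$\frac qr-\frac{q(q-1)}{2r(r-1)}=\frac{r(r-1)-(r-q)(r-q-1)}{2r(r-1)}.$$
Together with (1), this gives
$$\mathbb E[V]\ge(1-\varepsilon)\,\mathrm{OPT}\sum_{r\in\{q,2q,\dots,m\}}\frac{r(r-1)-(r-q)(r-q-1)}{2m(m-1)}=\frac{1-\varepsilon}2\,\mathrm{OPT},$$
where a term with $r=1$ is zero. With optimal LP solutions the factor $1-\varepsilon$ disappears. ∎

### 4.2 The Proof of Theorem 1.1(2)

Let $K=\lceil\varepsilon^{-1/4}\rceil\ge2$ and $\eta=K^{-2}$. The instance consists of $m/2$ disjoint *gadgets*. Each has a small bin of capacity $1$, a large bin of capacity $K$, and the following items:

- $K$ *unit items* of size $1$, each worth $1$ in the small bin and $\eta$ in the large bin;
- one *extra item* of size $K$, worth $\eta/2$ in the large bin.

Clearly $\mathrm{OPT}\ge m/2$. The LP decomposes over the gadgets.

**Lemma 4.1.** *Suppose that both bins of a gadget are open and that $x$ is within $\Delta$ of the LP optimum on this gadget. Then a sample for the large bin contains all $K$ unit items with probability at least $1-\frac1K-3K^3\Delta$.*

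*Proof.* Let $\alpha$ be the probability that the large bin takes the extra item. Let $\beta$ be the probability that it takes a proper, possibly empty, subset of the unit items. Let $w$ and $y$ be the expected numbers of unit items in the large and small bins. Then
$$y\le1,\qquad y+w\le K,\qquad w\le K(1-\alpha)-\beta.$$
With $p=\eta-\frac\eta{2K}$, the value on the gadget is
$$(y+pw)+\Big(\frac{\eta w}{2K}+\frac{\eta\alpha}2\Big)\le(y+pw)+\frac\eta2-\frac{\eta\beta}{2K}.$$
Moreover,
$$y+pw\le 1+p(K-1)\qquad\text{and}\qquad y+pw\le1+p(K-1)-p(K\alpha-1).$$

There is a feasible solution with $y=1$, $\alpha=\frac1K$ and $\beta=0$, in which the small bin picks a uniformly random unit item. Its value is $1+p(K-1)+\frac\eta2$. Hence $\Delta\ge\frac{\eta\beta}{2K}$ and $\Delta\ge p(K\alpha-1)$. Since $p\ge\eta/2$, we get $\alpha+\beta\le\frac1K+3K^3\Delta$. ∎

Say that a *miss* occurs when a large bin is selected in a round at whose start its small bin is open, and it does not receive all $K$ unit items. Every configuration has value at most $1$, so the deficits $\Delta$ of the gadgets sum to at most $\varepsilon r$. By Lemma 4.1, a round has at most $\frac qr\left(\frac rK+3K^3\varepsilon r\right)$ misses in expectation. The whole execution therefore has at most $m\left(\frac1K+3K^3\varepsilon\right)$ misses in expectation.

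A small bin receives an item only if its gadget has a miss, or if it is selected no later than its large bin. The latter has probability at most $\frac{1+\varepsilon}2$. Each large bin earns at most $\frac1K$. Therefore,
$$\frac{\mathbb E[V]}{\mathrm{OPT}}\le\frac{1+\varepsilon}2+\frac3K+6K^3\varepsilon=\frac12+O(\varepsilon^{1/4}).\qquad∎$$

## 5 Arbitrary Selection Rules

### 5.1 The Instance

Let $N=m^{m-1}+1$, $\Gamma=4mN$ and $\eta=\frac1{5m}$. For $g\in[m]$ define
$$a_g=\frac{1+\Gamma^{-g}}{2m},\qquad b_g=\frac{1-\Gamma^{-g}}{2N}.$$
The items are:

- for each bin $j$, a set $U_j$ of $m$ *prizes*;
- for each map $\pi:[m]\to[m]$, a *token* $e_\pi$;
- for each bin $j$, items private to $j$: a *fallback* item, a set $U'_j$ of $m$ items, and $N$ *blanks* of each class $g\in[m]$.

Every bin has capacity $3$. In bin $j$, an item of $U_j$ has size $2$ and value $1$, and the fallback item has size $3$ and value $4\eta$. The other items that fit in bin $j$ are its *fillers*, divided into $m$ classes. Class $g$ consists of:

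- a *bundle* of $m$ items of size $a_g$, which is $U_g$ if $g\ne j$ and $U'_j$ if $g=j$;
- the tokens $e_\pi$ with $\pi(j)=g$ and the blanks of class $g$, all of size $b_g$.

A filler is worth $\eta$ times its size. We call the values defined so far *base values*. In addition, every token carries a bonus $\eta'>0$ in every bin.

We choose $\eta'\le\eta/m^m$ so small that, for all $S$ and $B$, every optimal solution of $\mathrm{LP}(S,B)$ maximizes the base value and, subject to this, the total coverage of the tokens. This is possible because there are finitely many such LPs, each with finitely many vertices.

**Lemma 5.1.** *A set of fillers of bin $j$ has total size exactly $1$ if and only if, for a single class $g$, it consists of the entire bundle and exactly $N$ tokens or blanks.*

*Proof.* Such a set has size $ma_g+Nb_g=1$. Conversely, take a set of size $1$ with $k_g\le m$ bundle items and $\ell_g\le2N$ tokens or blanks of class $g$. Then
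$$\sum_g(Nk_g+m\ell_g)+\sum_g(Nk_g-m\ell_g)\Gamma^{-g}=2mN.$$
The coefficients $Nk_g-m\ell_g$ are integers of absolute value at most $\Gamma/2$. The second sum is thus an integer of absolute value less than $1$, so it is zero. Its first non-zero term would exceed all later terms together, so $Nk_g=m\ell_g$ for every $g$.

Since $\gcd(m,N)=1$, each pair $(k_g,\ell_g)$ is $(0,0)$ or $(m,N)$. By the first sum, the latter occurs exactly once. ∎

### 5.2 The Optimal LP Solutions

An open bin $j$ is *live* if all of $U_j$ remains, and *ruined* if none of it remains. A *winner* is a bin that was live when it was selected. We maintain the following invariant, which holds initially.

> Every open bin is live or ruined. For every closed bin $g$, some item of $U_g$ has been packed. Every winner $j$ has a class $g_j$, and a token $e_\pi$ remains if and only if $\pi(j)\ne g_j$ for all winners $j$.

**Lemma 5.2.** *Assume the invariant, and let $\Lambda$ be the set of live bins. In every optimal LP solution, each ruined bin takes only its fallback item. Each live bin $j$ takes one item of $U_j$ together with the bundle, all remaining tokens and some blanks of one class $g$. The class $g$ is uniformly distributed on $\Lambda$.*

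*Proof.* Let $n=|\Lambda|$, and consider base values first. The only best configuration of a ruined bin is its fallback item, since fillers give at most $3\eta$.

A live bin $j$ has base value at most $1+\eta$, with equality exactly when it takes an item of $U_j$ and fillers of total size $1$. By Lemma 5.1 and the invariant, such fillers belong to a single class $g\in\Lambda$, and every class in $\Lambda$ is available.

Define $x^*$ as follows. Ruined bins take their fallback items. Each $j\in\Lambda$ takes a uniformly random item of $U_j$ and chooses a uniformly random class $g\in\Lambda$. It adds the bundle and all remaining tokens of that class, and completes the tokens to $N$ items with blanks.

A prize of a live bin has coverage $\frac1m+\frac{n-1}n\le1$, and a token has coverage at most $n\cdot\frac1n$. So $x^*$ is feasible. By Observation 2.1, applied to the base values, every optimal solution uses only the best configurations described above.

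By the invariant, the number $M$ of remaining tokens with $\pi(j)=g$ is the same for all open $j$ and all $g$. The total coverage of the tokens is therefore at most $nM$, and $x^*$ attains this bound. Hence, in every optimal solution, each configuration used by a live bin contains all remaining tokens of its class.

Let $f_{j,g}$ be the probability that $j\in\Lambda$ uses class $g$. Choose $\pi$ so that $\pi(j)$ maximizes $f_{j,g}$ over $g$ for each $j\in\Lambda$, and $\pi(j)\ne g_j$ for each winner $j$. The token $e_\pi$ remains, and its coverage is $\sum_{j\in\Lambda}\max_gf_{j,g}\le1$. Each of these $n$ maxima is at least $\frac1n$. So all of them equal $\frac1n$, and every distribution is uniform on $\Lambda$. ∎

Lemma 5.2 also shows that each round preserves the invariant. In particular, a live bin $g\notin Q$ becomes ruined if a live bin in $Q$ draws class $g$. Otherwise $U_g$ is untouched.

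### 5.3 The Proof of Theorem 1.2

Let $W$ be the final number of winners. The other $m-W$ bins were ruined. We have
$$V\le W+4\eta m+\eta\le W+1\qquad\text{and}\qquad m\le\mathrm{OPT}\le m+1.$$
In one-shot rounding every bin is a winner, so its value is at least $m$. This proves the last claim of the theorem.

Suppose that round $t$ starts with $n_t\ge1$ live bins, of which $k_t\le q$ are selected. Conditioned on the history and the batch, the expected number of newly ruined bins is
$$(n_t-k_t)\Big(1-\big(1-\tfrac1{n_t}\big)^{k_t}\Big)\ge\frac{(n_t-k_t)k_t}{n_t+k_t}=k_t-\frac{2k_t^2}{n_t+k_t}\ge k_t-\frac{2qk_t}{n_t+q}.$$
The first inequality uses $(1-\frac1n)^k\le e^{-k/n}\le(1+\frac kn)^{-1}$.

Since $n_{t+1}\le n_t-k_t$, every execution satisfies
$$\sum_t\frac{k_t}{n_t+q}\le\int_0^m\frac{dz}{z+q}=\ln\Big(1+\frac mq\Big).$$
As $\sum_tk_t=W$, summing over the rounds gives
$$m-\mathbb E[W]\ge\mathbb E[W]-2q\ln\Big(1+\frac mq\Big).$$
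Thus $\mathbb E[V]\le\frac m2+q\ln(1+\frac mq)+1$, and the theorem follows from $\mathrm{OPT}\ge m$. ∎

## 6 Unit Values

### 6.1 Parameters

Let $q=m/T$. The *first phase* consists of $\lfloor T/2\rfloor$ rounds and closes $n=\lfloor T/2\rfloor q$ bins. The *second phase* consists of the other $T'=\lceil T/2\rceil$ rounds. Set
$$s=\frac nm\in\Big[\frac13,\frac12\Big],\quad u=1-s,\quad \sigma=\frac16,\quad\mu=\frac56,\quad\theta=1-\frac\mu m,\quad\eta=\frac1{m^2},$$
and
$$G(z)=\mu^2s+(\mu u+\sigma\theta)z.$$
Starting from $z_0=1$, define for $0\le i<T'$
$$r_i=um-iq,\qquad p_i=\frac{(1+\eta)G(z_i)}{um\,z_i},\qquad z_{i+1}=z_i(1-p_i)^q.$$
Here $r_i$ is the number of open bins after $i$ rounds of the second phase. We defer the proof of the following estimates to Section 6.4.

**Lemma 6.1.** *There is an $m_0$, independent of $T$, such that the following hold for $m\ge m_0$.*

1. *The sequences are well defined, $z_0>z_1>\dots>z_{T'}$, and $0<p_i\le1/r_i$ for all $i<T'$.*
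2. *For $1\le i\le T'$ and $0\le\delta\le s$,*
$$e^{-\mu\delta}\big(\mu\delta+(u-\delta)z_i\big)<u\,G(z_i)/G(1).$$
3. *$\theta^n(\mu s+uz_{T'})>0.3705$.*

### 6.2 The Instance

For $j,c\in[m]$, let $\rho_j(c)=1-\mu\theta$ if $c=j$, and $\rho_j(c)=1-\theta$ otherwise. Then
$$\rho_j(c)=\frac\mu m+\sigma\theta\cdot\mathbb 1_{c=j},\qquad\sum_j\rho_j(c)=1-\frac{\sigma\mu}m.\tag{2}$$
Let $M$ be a common denominator of all the numbers $\rho_j(c)$ and $p_i$. For $a\in\mathbb Z_M$, write $[a;p]=\{a,a+1,\dots,a+pM-1\}\subseteq\mathbb Z_M$. We call $a$ an *offset*.

**Items.** We describe a uniformly random item. It has:

- a *home* $c$, uniform on $[m]$;
- an *owner* $o\in[m]\cup\{\bot\}$, with $\Pr(o=j\mid c)=(1-\eta)\rho_j(c)$;
- *labels* $\xi_j,\xi'_j$ for $j\in[m]$, uniform on $\mathbb Z_M$ and independent of each other and of $(c,o)$.

All probabilities are rational, so this distribution is realized by a finite set $I$ of unit-value items. We identify events with subsets of $I$ and divide all values by $|I|$. The value of a set is then its probability.

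**Configurations.** The configurations of bin $j$ are the subsets of three kinds of sets. The first two kinds are
$$O_j=\{o=j\},\qquad X_{j,a}=\{\xi_j\in[a;\rho_j(c)]\}\quad(a\in\mathbb Z_M).$$
The sets $O_j$ are disjoint, so (2) gives
$$\mathrm{OPT}\ge(1-\eta)\Big(1-\frac{\sigma\mu}m\Big).\tag{3}$$

The third kind is indexed by possible histories. A *record* $\tau$ of *level* $i\in\{0,\dots,T'\}$ consists of a set $H$ of $n$ bins, disjoint sets $Q_0,\dots,Q_{i-1}\subseteq[m]\setminus H$ of $q$ bins each, and an offset $a_j$ for each of these bins. Define
$$A_\tau=I\setminus\bigcup_{j\in H}X_{j,a_j},\qquad E_\tau=\{\xi'_j\notin[a_j;p_l]\text{ for all }l<i\text{ and }j\in Q_l\},$$
and the *target set*
$$D_\tau=A_\tau\cap\{c\notin H\}\cap E_\tau .$$
For every record $\tau$ of level $i<T'$ that does not mention bin $j$, and every offset $a$, bin $j$ has the set
$$Y^\tau_{j,a}=D_\tau\cap\{\xi'_j\in[a;p_i]\}.$$

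We will use the following probabilities. Given $c$, an item avoids one $X$-set from each of $k$ given bins with probability $\mu\theta^k$ if $c$ is among these bins, and $\theta^k$ otherwise. The event $E_\tau$ has probability $z_i$ and is independent of $c$ and of the labels $\xi_j$. Hence $\Pr(D_\tau)=u\theta^nz_i$, and
$$\Pr(Y^\tau_{j,a})=\frac{(1+\eta)\theta^n}m\,G(z_i).\tag{4}$$

### 6.3 The Analysis

We show that every execution takes $X$-sets in the first phase. In the second phase it takes $Y$-sets of the record that describes its actual history.

In all the states that we consider, the remaining set $S$ is determined by $c$ and the labels of the closed bins. For an open bin $j$, equation (2) then gives
$$\Pr(X_{j,a}\cap S)=\frac\mu m\Pr(S)+\sigma\theta\Pr(S,\,c=j),\qquad\Pr(O_j\cap S)=(1-\eta)\Pr(X_{j,a}\cap S).\tag{5}$$
In particular, $O_j\cap S$ is never best.

**Lemma 6.2.** *Suppose that $k<n$ bins are closed, and $S$ is the complement of a union of $X$-sets, one from each closed bin. Then every optimal LP solution uses only configurations of the form $X_{j,a}\cap S$.*

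*Proof.* We have $\Pr(S)=\theta^k(1-\sigma k/m)$, and $\Pr(S,\,c=j)=\theta^k/m$ for open $j$. Also, $G(1)=\mu(1-\sigma s)+\sigma\theta$. By (5),
$$\Pr(X_{j,a}\cap S)=\frac{\theta^k}m\Big(\mu\Big(1-\frac{\sigma k}m\Big)+\sigma\theta\Big)\ge\frac{\theta^{n-1}}mG(1)>\frac{(1+\eta)\theta^n}mG(1).$$
By (4), this exceeds the value of every $Y$-set. So the best configurations of $j$ are exactly the sets $X_{j,a}\cap S$.

If every open bin chooses its offset uniformly, each item has coverage at most $\sum_j\rho_j(c)\le1$. The lemma follows from Observation 2.1. ∎

Associate with a record $\tau$ the state in which the bins mentioned in $\tau$ are closed and the remaining set is
$$S_\tau=\big(A_\tau\cap\{c\in H\}\big)\cup D_\tau.$$
By Lemma 6.2, the first phase ends in the state of a record of level $0$. The next lemma shows that configurations built for wrong histories are inferior.

**Lemma 6.3.** *Let $\tau$ and $\tilde\tau$ be records of levels $i,\tilde\imath<T'$. Then*
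$$G(z_{\tilde\imath})\Pr(S_\tau\mid D_{\tilde\tau})\le G(z_i),$$
*with equality only if $\tilde\imath=i$ and $D_{\tilde\tau}=D_\tau$.*

*Proof.* Write $z=z_i$ and $\tilde z=z_{\tilde\imath}$. Let $H$ and $\tilde H$ be the first-phase bins of the two records, and let $\delta=|H\setminus\tilde H|/m\le s$.

Condition on $D_{\tilde\tau}$. The home is then uniform on $[m]\setminus\tilde H$. The labels $\xi_j$ for $j\in H\setminus\tilde H$ remain independent and uniform. The event $E_\tau$ is independent of the home and of these labels, and has probability $\Pr(E_\tau\mid E_{\tilde\tau})\le\min\{1,z/\tilde z\}$.

To lie in $S_\tau$, an item must avoid the $X$-sets of the $\delta m$ bins in $H\setminus\tilde H$. There are two cases.

- With probability $\delta/u$, its home is one of these bins. It then avoids their sets with probability $\mu\theta^{\delta m}$.
- Otherwise its home is outside $H$. It then avoids their sets with probability $\theta^{\delta m}$, and must also lie in $E_\tau$.

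Since $\theta^{\delta m}\le e^{-\mu\delta}$, we obtain
$$\Pr(S_\tau\mid D_{\tilde\tau})\le\frac{e^{-\mu\delta}}u\Big(\mu\delta+(u-\delta)\min\Big\{1,\frac z{\tilde z}\Big\}\Big)\le1-\frac{\sigma\delta}u.\tag{6}$$

If $\tilde z<z$, the lemma holds strictly because $G$ is increasing.

If $\tilde z=z$, then $\tilde\imath=i$ and the inequality is immediate. Equality requires $D_{\tilde\tau}\subseteq S_\tau$, and by (6) also $\tilde H=H$. Then $D_{\tilde\tau}\subseteq S_\tau\cap\{c\notin H\}=D_\tau$. The two sets have the same probability, so they are equal.

Finally, let $\tilde z>z$. Then $i\ge1$. For $t\in[z,1]$ define
$$\Phi(t)=G(t)\,\frac{e^{-\mu\delta}}u\Big(\mu\delta+(u-\delta)\frac zt\Big).$$
This function is convex, being a non-negative combination of $1$, $t$ and $1/t$. We have $\Phi(z)\le G(z)$ by the second inequality in (6), and $\Phi(1)<G(z)$ by Lemma 6.1(2). Hence $\Phi(\tilde z)<G(z)$. By (6), this proves the lemma. ∎

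**Lemma 6.4.** *In the state of a record $\tau$ of level $i<T'$, every optimal LP solution uses only configurations of the form $Y^\tau_{j,a}$.*

*Proof.* Let $j$ be open. We have $\Pr(S_\tau)=\theta^n(\mu s+uz_i)$ and $\Pr(S_\tau,\,c=j)=\theta^nz_i/m$. By (5),
$$\Pr(X_{j,a}\cap S_\tau)=\frac{\theta^n}mG(z_i).$$
By (4), this is smaller than the value of $Y^\tau_{j,a}$, which is contained in $S_\tau$.

Now take any set $Y^{\tilde\tau}_{j,a}$ of bin $j$, with $\tilde\tau$ of level $\tilde\imath$. Neither record mentions $j$, so $\xi'_j$ is independent of $D_{\tilde\tau}\cap S_\tau$. Therefore,
$$\Pr(Y^{\tilde\tau}_{j,a}\cap S_\tau)=\frac{(1+\eta)\theta^n}m\,G(z_{\tilde\imath})\Pr(S_\tau\mid D_{\tilde\tau}).$$
By Lemma 6.3, this is smaller than $\Pr(Y^\tau_{j,a})$ unless $Y^{\tilde\tau}_{j,a}=Y^\tau_{j,a}$. Thus the best configurations of $j$ are exactly the sets $Y^\tau_{j,a}$.

If all $r_i$ open bins choose their offsets uniformly, each item has coverage at most $r_ip_i\le1$. The lemma follows from Observation 2.1. ∎

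**Proof of Theorem 1.3.** By Lemma 6.4, a round of the second phase leads from the state of a record of level $i$ to the state of a record of level $i+1$. The new record is obtained by appending the batch and its offsets.

Every execution therefore ends in the state of a record of level $T'$, in which the unpacked items have probability $\theta^n(\mu s+uz_{T'})$. By Lemma 6.1(3), $V<0.6295$. By (3), this is less than $0.63\cdot\mathrm{OPT}$ for large $m$. ∎

### 6.4 Deferred Proof of Lemma 6.1

All $O(1/m)$ terms below are uniform in $T$. Let
$$L=1-\mu s=\mu u+\sigma\in\Big[\frac7{12},\frac{13}{18}\Big],\qquad L_m=\mu u+\sigma\theta=L+O(1/m).$$
Thus $L_m$ is the slope of $G$. Note also that $G(1)=1-\sigma\mu s-\sigma\mu/m$.

**Part 1.** We have $r_0p_0=(1+\eta)G(1)\le1$ for large $m$. Suppose that $0<r_ip_i\le1$ and $i+1<T'$. Then $qp_i<1$, so $z_i>z_{i+1}\ge z_i(1-qp_i)>0$. Since $G$ is increasing, $0<p_{i+1}\le p_i/(1-qp_i)$. Hence
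$$r_{i+1}p_{i+1}\le\frac{r_ip_i-qp_i}{1-qp_i}\le1.$$
Part 1 follows by induction.

**A lower bound on $z_i$.** Let $\kappa=(1+\eta)L_m/(um)$. Then $L_mz_i=\kappa G(z_i)/p_i$, and $\kappa\le p_i$ because $L_mz_i\le G(z_i)$. The function $p\mapsto(1-(1-p)^q)/p$ is non-increasing on $(0,1]$. Therefore,
$$G(z_i)-G(z_{i+1})=G(z_i)\,\kappa\,\frac{1-(1-p_i)^q}{p_i}\le G(z_i)\big(1-(1-\kappa)^q\big).$$
It follows that $z_i\ge z_*$ for all $i\le T'$, where $z_*$ is defined by
$$\frac{G(z_*)}{G(1)}=(1-\kappa)^{um}=e^{-L}+O(1/m).$$
Explicitly,
$$z_*=1-(1-\sigma\mu s)\frac{1-e^{-L}}L+O(1/m)=\frac{(1-\sigma\mu s)e^{-L}-\mu^2s}L+O(1/m).\tag{7}$$
Since $1-\sigma\mu s>0.93$ and $(1-e^{-L})/L>0.71$, we have $z_*<\frac25$ for large $m$.

**Part 2.** Replace $z_i$ by a variable $z\in[z_*,1]$. Both sides of the claimed inequality are affine in $z$. At $z=1$ the left side is at most $u$ and the right side equals $u$. Since $z_*\le z_i<1$, it suffices to prove strict inequality at $z=z_*$.

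There the left side is at most $e^{-\mu\delta}\ell(\delta)$, where $\ell(\delta)=\mu\delta+\frac25(u-\delta)$. On $[0,s]$ we have
$$\ell(\delta)\le\ell(s)=\frac25+\frac s{30}\le\frac5{12},\qquad \ell'(\delta)=\frac{13}{30}>\frac{5\mu}{12}.$$
So $e^{-\mu\delta}\ell(\delta)$ is increasing on $[0,s]$, and is at most $e^{-\mu s}\left(\frac25+\frac s{30}\right)$.

The right side at $z_*$ is $(1-s)e^{\mu s-1}+O(1/m)$. It therefore suffices to show that
$$(1-s)e^{2\mu s-1}-\Big(\frac25+\frac s{30}\Big)\ge0.006\qquad\text{for }s\in\Big[\frac13,\frac12\Big].$$
This expression is concave in $s$, as its second derivative is $4\mu(\mu(1-s)-1)e^{2\mu s-1}<0$. At the endpoints it equals
$$\tfrac23e^{-4/9}-\tfrac{37}{90}>0.016\qquad\text{and}\qquad\tfrac12e^{-1/6}-\tfrac5{12}>0.006.$$

**Part 3.** We use (7), $\theta^n=e^{L-1}+O(1/m)$, and the identities $L-\mu u=\sigma$ and $u(1-\sigma\mu s)=L-\sigma s(\mu+L)$. Up to an additive $O(1/m)$,
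$$\theta^n(\mu s+uz_*)=\frac{\sigma\mu s\,e^L+u(1-\sigma\mu s)}{eL}=\frac1e\left(1+\sigma s\Big(\mu\,\frac{e^L-1}L-1\Big)\right).$$
The function $(e^L-1)/L$ is increasing and $L\ge\frac7{12}$, so $\mu(e^L-1)/L>1.1314$. Also, $\sigma s\ge\frac1{18}$. The right side is thus greater than $1.0073/e>0.37056$. Since $z_{T'}\ge z_*$, Part 3 holds for large $m$. ∎
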